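# SHARP CONDITIONS FOR DUAL EXISTENCE UNDER SHORT-SELLING PROHIBITION. BOUNDED MARKET COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

An agent who may not sell stocks short maximizes expected utility from consumption and terminal wealth. The market is Brownian with bounded coefficients, and the time integral of the squared relative risk is at most $\Theta$. The dual problem of Xu and Shreve is shown to have a square-integrable solution whenever the terminal utility satisfies $-\log U_2'(x)\le x\exp(-\sqrt{2\kappa\log x})$ for large $x$ and some $\kappa>\Theta$. No $\kappa<\Theta$ suffices. When the marginal utility of consumption is dominated near zero by that of terminal wealth, we also find the critical value of $\Theta$ below which the optimal dual density is always a martingale and above which it need not be. Without terminal utility, dual existence can fail for a time-dependent utility with relative risk aversion below one. This answers a question of Xu and Shreve.

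## 1. Introduction.

We study an agent who trades a bond and $d$ stocks, may not sell the stocks short, and maximizes
$$E\int_0^TU_1(t,C(t))\,dt+EU_2(X(T)),$$
where $C$ is consumption and $X$ is wealth. The model is that of Xu and Shreve (1992), hereafter [XS]. Their dual problem is a minimization over nonnegative processes $\nu$ with $E\int_0^T\|\nu\|^2dt<\infty$, each of which determines an exponential local martingale $Z_\nu$.

The principal result of [XS] (Theorem 5.5 and Corollary 5.6) is that an optimal $\nu$ exists and yields the optimal consumption and portfolio. It assumes that both utilities are finite at zero and have relative risk aversion at most one, and it needs a further integrability condition, their (4.21). It does not say whether $Z_\nu$ is a martingale. Remark 5.7 of [XS] leaves dual existence open when $U_2\equiv0$.

Cvitanić and Karatzas (1992) extended the method to convex constraints under the same bound on risk aversion. Later work avoided that bound by solving the primal problem directly [Cuoco (1997)] or by enlarging the dual domain [Kramkov and Schachermayer (1999), Karatzas and Žitković (2003), Mostovyi (2015)]. For continuous prices the enlarged optimizer is a local martingale [Larsen and Žitković (2007)]. This theory does not place the optimizer in the original dual domain, nor does it show that the optimizer defines a probability measure.

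Results of that kind are known for special utilities [Hu, Imkeller and Müller (2005)]. For general utilities, the closest result known to us is due to Kramkov and Weston (2016), who treat terminal wealth in incomplete markets. For bounded relative risk, they obtain the martingale property if
$$K^{-1}(x'/x)^{a}\le U_2'(x)/U_2'(x')\le K(x'/x)^{a'},\qquad 0<x\le x',\tag{1.1}$$
for some positive $a,a',K$. They also obtain a Muckenhoupt condition and allow certain unbounded coefficients, neither of which we consider.

Let $\theta$ be the relative risk process, and suppose $\int_0^T\|\theta\|^2dt\le\Theta$. We prove the following.

1. The dual problem of [XS] has a solution if $-\log U_2'(x)\le x\exp(-\sqrt{2\kappa\log x})$ for large $x$ and some $\kappa>\Theta$ (Theorem 5.1). Thus $U_2'(x)\ge\exp(-x^p)$ for large $x$, with $p<1$, suffices in every market. No bound on risk aversion is needed, (4.21) is dropped, and utilities may equal $-\infty$ at zero. For each $\kappa<\Theta$ there is a counterexample, with a random interest rate (Theorem 6.3).

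2. Suppose $U_1'$ is dominated by $U_2'$ near zero in the sense of (5.3), or $U_1\equiv0$. An explicit integral involving only $U_2$ defines a number $\kappa^*\in[0,\infty]$. If $\Theta<\kappa^*$, the optimal $Z_\nu$ is a martingale (Theorem 5.3). If $\Theta>\kappa^*$, this fails for some market and initial wealth (Theorem 6.2). In particular, (1.1) can be replaced by the requirement that $U_2'(x)\ge x^{-a}$, for some $a>0$, along a single sequence $x\downarrow0$.

3. If $U_2\equiv0$, the dual problem may have no solution for a time-dependent $U_1$ with relative risk aversion at most $1/2$ (Theorem 6.4). The question in Remark 5.7 of [XS] therefore has a negative answer.

We do not decide the boundary cases $\kappa=\Theta$ and $\Theta=\kappa^*$.

Sections 2 and 3 state the two problems. Section 4 solves the dual problem in an enlarged class; this step is essentially known and is included in the form we need. Section 5 contains the positive results and Section 6 the counterexamples.

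## 2. Formulation of the primal problem.

We keep most of the notation of [XS]. All processes are progressively measurable, and $K$ denotes a constant which may change from line to line.

**2.1. Assets.** Let $w$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\{\mathcal F(t)\}$, and let $\mathcal F=\mathcal F(T)$. The bond earns interest at rate $r$. The stocks have mean rates of return $b$ and $d\times d$ volatility matrix $\sigma$. The processes $r,b,\sigma$ are bounded, and $\sigma\sigma^T$ is uniformly positive definite. Put $\theta=\sigma^{-1}(b-r\mathbf 1)$ and
$$\beta(t)=e^{-\int_0^tr\,ds},\qquad Z(t)=\exp\Big\{-\int_0^t\theta^Tdw-\frac12\int_0^t\|\theta\|^2ds\Big\},\qquad H=\beta Z.$$
Under $d\tilde P=Z(T)\,dP$, the process $\tilde w=w+\int_0^\cdot\theta\,ds$ is a Brownian motion. We fix positive constants $R,\Theta$ with
$$|r|\le R,\qquad\int_0^T\|\theta(t)\|^2dt\le\Theta\quad\text{a.s.}\tag{2.1}$$

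LEMMA 2.1. *For a stopping time $\tau\le T$, let $D_\tau=\max_{\tau\le t\le T}\log(H(\tau)/H(t))$. For every $\kappa>\Theta$ and $a\ge0$ there is a constant $K$, independent of $\tau$, such that*
$$E\big[\exp(aD_\tau+D_\tau^2/2\kappa)\,\big|\,\mathcal F(\tau)\big]\le K.$$

PROOF. We have $0\le D_\tau\le RT+\Theta/2+\max_{t\ge\tau}\int_\tau^t\theta^Tdw$. By the exponential martingale inequality, the last term exceeds $l>0$ with conditional probability at most $e^{-l^2/2\Theta}$. □

**2.2. Portfolio and consumption processes.** Let $C\ge0$ and $\pi\in[0,\infty)^d$ satisfy $\int_0^T(C+\|\pi\|^2)dt<\infty$ a.s. The pair $(C,\pi)$ belongs to $A(x)$ if the solution of
$$dX=(rX-C)\,dt+\pi^T\sigma\,d\tilde w,\qquad X(0)=x,$$
is nonnegative. Its *plan* is the process $c$ given by $c(t)=C(t)$ for $t<T$ and $c(T)=X(T)$.

**2.3. Utility functions.**

DEFINITION 2.2. A *utility function* is a strictly increasing, strictly concave, $C^1$ function $U:(0,\infty)\to\mathbb R$ such that $U'(0+)=\infty$, $U'(\infty)=0$ and, for some $k_0>0$ and $\rho_0\in(0,1)$,
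$$U(1)\ge-k_0,\qquad U(x)\le k_0(1+x^{\rho_0}).$$
We set $U(0)=U(0+)\ge-\infty$, $I=(U')^{-1}$ and $\tilde U(y)=\sup_{x>0}\{U(x)-xy\}$.

This class contains the utilities of [XS]. Concavity gives $U'(x)\le6k_0x^{\rho_0-1}$ for $x\ge2$. Hence, with $\alpha=1/(1-\rho_0)$,
$$I(y)\le K(1+y^{-\alpha}),\qquad-k_0-y\le\tilde U(y)\le K(1+y^{-\alpha}).\tag{2.2}$$

Let $U_2$ and $U_1(t,\cdot)$ be utility functions with constants independent of $t$. We assume that $U_1$ is Borel measurable and that $\int_0^TU_1(t,x)dt>-\infty$ for every $x>0$. We also allow $U_1\equiv0$, in which case $I_1\equiv0$ and $C\equiv0$. The case $U_2\equiv0$, with $I_2\equiv0$ and $U_1\not\equiv0$, is allowed only in Sections 3, 4.1 and 6.1 and in Theorem 6.4.

**2.4. The value function.** Let $\mu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. The first part is omitted if $U_1\equiv0$, and the second if $U_2\equiv0$. Write $U(t,\cdot)=U_1(t,\cdot)$ for $t<T$ and $U(T,\cdot)=U_2$, and likewise for $I$ and $\tilde U$. Then
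$$J(x,C,\pi)=E\int U(t,c(t))\,\mu(dt),\qquad V(x)=\sup_{A(x)}J(x,C,\pi).$$
The proof of Theorem 4.1 shows that the integrand has an integrable majorant. Consuming at a small constant rate with $\pi=0$ shows that $V(x)>-\infty$ for $x>0$.

## 3. Formulation of the dual problem.

We introduce the dual controls of [XS], denoted there by $\tilde\pi$, together with a larger class.

DEFINITION 3.1. Let $\tilde A_{\rm loc}$ be the set of $[0,\infty)^d$-valued processes $\nu$ with $\int_0^T\|\nu\|^2dt<\infty$ a.s. Let $\tilde A$ be the subset on which $E\int_0^T\|\nu\|^2dt<\infty$.

For $\nu\in\tilde A_{\rm loc}$ and $y>0$, put $\lambda_\nu=\theta+\sigma^{-1}\nu$ and
$$Z_\nu(t)=\exp\Big\{-\int_0^t\lambda_\nu^Tdw-\frac12\int_0^t\|\lambda_\nu\|^2ds\Big\},\qquad H_\nu=\beta Z_\nu,$$
$$\tilde J(y,\nu)=E\int\tilde U(t,yH_\nu(t))\,\mu(dt),\qquad\tilde V(y)=\inf_{\nu\in\tilde A}\tilde J(y,\nu).$$
By (2.2), $\tilde J>-\infty$ and $\tilde J(y,0)<\infty$. A *solution of the dual problem* is an element of $\tilde A$ which attains the infimum.

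LEMMA 3.2. *The infimum of $\tilde J(y,\cdot)$ over $\tilde A_{\rm loc}$ is also $\tilde V(y)$.*

PROOF. Given $\nu\in\tilde A_{\rm loc}$, let $\nu_n$ equal $\nu$ until $\int_0^t\|\nu\|^2ds$ reaches $n$, and zero afterwards. For $\varepsilon\in(0,1)$, put $\xi=(1-\varepsilon)Z_{\nu_n}+\varepsilon Z$. As in Lemma 3.3 of [XS], Itô's rule gives $\xi=Z_{\nu'}$ with $\nu'=(1-\varepsilon)Z_{\nu_n}\nu_n/\xi\in\tilde A$.

The integrand of $\tilde J(y,\nu')$ is bounded above by the integrable process $\tilde U(t,\varepsilon yH)$. Letting $n\to\infty$ and using Fatou's lemma and convexity, we obtain
$$\tilde V(y)\le(1-\varepsilon)\tilde J(y,\nu)+\varepsilon\tilde J(y,0).$$
Now let $\varepsilon\downarrow0$. □

## 4. Relations between the two problems.

This section produces a unique minimizer in $\tilde A_{\rm loc}$ and links it to the optimal plan.

**4.1. Weak duality.** For $(C,\pi)\in A(x)$ and $\nu\in\tilde A_{\rm loc}$, let $N_\nu=H_\nu X+\int_0^\cdot H_\nu C\,ds$. Itô's rule gives
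$$dN_\nu=-H_\nu\pi^T\nu\,dt+H_\nu(\sigma^T\pi-X\lambda_\nu)^Tdw.\tag{4.1}$$
Thus $N_\nu$ is a nonnegative supermartingale, and for stopping times $\tau\le T$,
$$E\Big[\int_{[\tau,T]}H_\nu c\,d\mu\,\Big|\,\mathcal F(\tau)\Big]\le H_\nu(\tau)X(\tau).\tag{4.2}$$

WEAK DUALITY THEOREM 4.1 (cf. [XS], Theorem 4.1). *For every $y>0$,*
$$J(x,C,\pi)\le\tilde J(y,\nu)+xy,\tag{4.3}$$
*with equality if and only if*
$$c(t)=I(t,yH_\nu(t))\quad\mu\times P\text{-a.e.},\qquad E\int H_\nu c\,d\mu=x.\tag{4.4}$$

PROOF. We have $U(t,c)\le\tilde U(t,yH_\nu)+yH_\nu c$, with equality exactly when $c=I(t,yH_\nu)$. For $\nu=0$ the right side is integrable. For general $\nu$, integrate and use (4.2) with $\tau=0$. □

COROLLARY 4.2. *If (4.4) holds, then $(C,\pi)$ is optimal, (4.2) is an equality, and $\nu$ is the unique minimizer of $\tilde J(y,\cdot)$ in $\tilde A_{\rm loc}$. The dual problem then has a solution if and only if $\nu\in\tilde A$.*

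PROOF. Optimality of $(C,\pi)$ and of $\nu$ follows from (4.3). Any minimizer $\nu'$ gives equality in (4.3) and hence satisfies (4.4). Then $x=E\int H_{\nu'}c\,d\mu\le EN_{\nu'}(T)\le x$, so $N_{\nu'}$ is a martingale and (4.2) is an equality. Consequently
$$yH_{\nu'}(t)X(t)=E\Big[\int_{[t,T]}c(s)U'(s,c(s))\,\mu(ds)\,\Big|\,\mathcal F(t)\Big].$$
The right side is positive for $t<T$ and does not depend on $\nu'$. This determines $H_{\nu'}$, and hence $\nu'$ almost everywhere. The last assertion follows from Lemma 3.2. □

**4.2. Strong duality.** We use two published results. Let $\mathcal M$ be the set of probability measures equivalent to $P$ under which the discounted stock prices are supermartingales. It contains $\tilde P$.

(a) *Superhedging* [Pulido (2014), Theorem 4.1, based on Föllmer and Kramkov (1997)]. A random variable $F\ge0$ satisfies $\sup_{Q\in\mathcal M}E^QF\le1$ if and only if there is a portfolio $\pi\ge0$ for which $\Gamma=1+\int_0^\cdot\beta\pi^T\sigma\,d\tilde w$ is bounded below and $\Gamma(T)\ge F$.

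(b) *Abstract duality* [Mostovyi (2015), Theorem 3.2]. On a finite measure space, write $\langle c,\eta\rangle=\int c\eta$. The polar of a set of nonnegative measurable functions consists of the nonnegative measurable functions whose pairing with each member is at most 1. Let $\mathcal C$ and $\mathcal D$ be polars of each other, each containing a strictly positive element. Let $U$ be a measurable field of increasing, strictly concave, $C^1$ functions with $U'(0+)=\infty$ and $U'(\infty)=0$. Suppose that for all $x,y>0$,
$$u(x)=\sup_{c\in x\mathcal C}\int U(c)>-\infty,\qquad\inf_{\eta\in y\mathcal D}\int\tilde U(\eta)<\infty.$$
Then $u$ is strictly concave and $C^1$, with $u'(0+)=\infty$ and $u'(\infty)=0$. The supremum is attained at some $c$. For $y=u'(x)$, the function $\eta=U'(c)$ belongs to $y\mathcal D$, and $\langle c,\eta\rangle=xy$.

STRONG DUALITY THEOREM 4.3. *The derivative $V'$ maps $(0,\infty)$ bijectively onto itself. For $x>0$ and $y=V'(x)$, there exist $(C,\pi)\in A(x)$ and $\nu_y\in\tilde A_{\rm loc}$ which satisfy (4.4) and $\pi^T\nu_y=0$.*

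PROOF. Work on the progressive $\sigma$-field with the measure $\mu\times P$. Let $\mathcal C$ consist of the processes $c\ge0$ dominated by the plan of some pair in $A(1)$.

By (a), every $c\in\mathcal C$ satisfies $E^Q\int\beta c\,d\mu\le1$ for all $Q\in\mathcal M$. Conversely, given these inequalities, apply (a) to $F=\int\beta c\,d\mu$. Since $\Gamma$ is a $\tilde P$-supermartingale, $\Gamma(t)\ge\int_{[0,t)}\beta c\,d\mu$. Wealth therefore stays nonnegative when $c$ is consumed, and $c\in\mathcal C$.

Thus $\mathcal C$ is the polar of the set of discounted density processes of the measures in $\mathcal M$. It is therefore also the polar of its own polar $\mathcal D$. Small positive constants belong to $\mathcal C$, and $H\in\mathcal D$, so (b) applies with $u=V$.

By strict monotonicity, the maximizer $c$ is itself the plan of a pair $(C,\pi)\in A(x)$. Because $\eta=U'(t,c)$ is finite, $c>0$ almost everywhere. In particular $X(T)>0$, and (4.2) shows that $X>0$ on $[0,T]$. Define
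$$Y(t)=\frac1{X(t)}E\Big[\int_{[t,T]}c\eta\,d\mu\,\Big|\,\mathcal F(t)\Big].$$
By martingale representation, $Y$ is a positive Itô process, with $Y(0)=y$ and $Y(T)=\eta(T)$. If $U_1\equiv0$, set $\eta=Y$ on $[0,T)$. Write $dY=-Y(\bar r\,dt+\lambda^Tdw)$ and $\nu=\sigma(\lambda-\theta)$.

Consider a pair $(C',\pi')=(\gamma X',pX')$, where $\gamma,p\ge0$ and the wealth $X'$ starts at $x$. The drift of $X'Y+\int_0^\cdot C'\eta\,ds$ is $X'Yf(\gamma,p)$, where
$$f(\gamma,p)=r-\bar r-p^T\nu+\gamma(\eta/Y-1).$$
For $\hat\gamma=C/X$ and $\hat p=\pi/X$ this process is a martingale, so $f(\hat\gamma,\hat p)=0$. Choose
$$\gamma=\hat\gamma\big(1+\tfrac12\operatorname{sgn}(\eta-Y)\big),\qquad p_i=(\hat p_i+1)1_{\{\nu_i<0\}}.\tag{4.5}$$
Then
$$f(\gamma,p)=\tfrac12\hat\gamma\,|\eta/Y-1|+\sum_i(\nu_i^-+\hat p_i\nu_i^+)\ge0.$$

Follow $(C',\pi')$ until a stopping time $\tau$, and afterwards follow $X'(\tau)/X(\tau)$ times $(C,\pi)$. The resulting pair belongs to $A(x)$. Since $\eta\in y\mathcal D$,
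$$E\Big[X'(\tau)Y(\tau)+\int_0^\tau C'\eta\,dt\Big]\le xy.$$
Along a localizing sequence this reads $E\int_0^\tau X'Yf(\gamma,p)\,dt\le0$. Hence $f(\gamma,p)=0$, which gives $\eta=Y$, $\nu\ge0$ and $\pi^T\nu=0$. Finally, $f(\hat\gamma,\hat p)=0$ gives $\bar r=r$. Thus $Y=yH_\nu$, and (4.4) holds with $\nu_y=\nu$. □

## 5. Existence of optimal dual processes.

We now ask whether $\nu_y\in\tilde A$ and whether $Z_{\nu_y}$ is a martingale. Fix $y=V'(x)$. Write $\nu=\nu_y$ and $Y=yH_\nu$, and let $X$ and $c$ be the optimal wealth and plan. Recall that $Y(T)=U_2'(X(T))$.

**5.1. Square integrability.** For $x\ge1$, put $\phi_\kappa(x)=x\exp(-\sqrt{2\kappa\log x})$.

DUAL EXISTENCE THEOREM 5.1. *Suppose that for some $\kappa>\Theta$,*
$$-\log U_2'(x)\le\phi_\kappa(x)\quad\text{for all large }x.\tag{5.1}$$
*Then for every $y>0$, the process $\nu_y$ belongs to $\tilde A$ and is the unique solution of the dual problem.*

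PROOF. For $\xi\ge1$ and $l\ge0$,
$$\phi_\kappa(\xi)\le\xi e^{-l}+e^{l^2/2\kappa}.$$
Indeed, the first term suffices if $l\le\sqrt{2\kappa\log\xi}$, and otherwise the second term exceeds $\xi$. Take $\xi=X(T)$ and $l=D_0$. By (5.1),
$$\log^-Y(T)\le K+H(T)X(T)+e^{D_0^2/2\kappa}.$$
The right side is integrable by (4.2) and Lemma 2.1, so $\log Z_\nu(T)$ is integrable.

Let $\tau_n$ be the minimum of $T$ and the first time at which $\int_0^t\|\lambda_\nu\|^2ds=n$. Since $E[Z_\nu(T)/Z_\nu(\tau_n)]\le1$, Jensen's inequality yields
$$\tfrac12E\int_0^{\tau_n}\|\lambda_\nu\|^2dt=-E\log Z_\nu(\tau_n)\le-E\log Z_\nu(T)<\infty.$$
Let $n\to\infty$. As $\theta$ and $\sigma$ are bounded, $\nu\in\tilde A$, and Corollary 4.2 applies. □

The bound on risk aversion in [XS] implies $U_2'(x)\ge U_2'(1)/x$ for $x\ge1$, and so implies (5.1) for every $\kappa$.

**5.2. The martingale property.** For $\kappa>0$ define
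$$G_\kappa(z)=\max_{l\ge0}e^{-l^2/2\kappa}I_2(ze^{-l}),\qquad\psi_\kappa(z)=U_2'(G_\kappa(z)).$$
By (2.2), the maximum is attained, and $G_\kappa$ decreases strictly to zero as $z\to\infty$. Hence $\psi_\kappa$ increases to infinity. Also $\psi_\kappa(z)\le z$, and $\psi_\kappa$ is nonincreasing in $\kappa$. The *critical value* of $U_2$ is
$$\kappa^*=\sup\Big\{\kappa>0:\ \int_1^\infty\frac{\psi_\kappa(z)}{z^2}\,dz=\infty\Big\},\qquad\sup\emptyset=0.\tag{5.2}$$

We shall assume that for some $m\ge1$,
$$I_1(t,z)\le mI_2(z/m),\qquad z\ge m,\ 0\le t\le T.\tag{5.3}$$
This holds if $U_1\equiv0$, or if $U_1(t,x)=e^{-\delta t}u(x)$ and $U_2$ is a positive multiple of $u$. Put $\bar I(z)=\sup_{0\le t\le T}I(t,z)$.

LEMMA 5.2. *Assume (5.3) and let $\kappa>0$. There are constants $K,a$ such that*
$$\bar I(ze^{-l})\le K\exp(al+l^2/2\kappa)\,G_\kappa(z),\qquad z\ge1,\ l\ge0.$$

PROOF. Put $l'=l+\log m$. If $ze^{-l}\ge m$, then
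$$\bar I(ze^{-l})\le mI_2(ze^{-l'})\le me^{l'^2/2\kappa}G_\kappa(z).$$
Otherwise $0\le\log z<l'$, so $G_\kappa(z)\ge e^{-l'^2/2\kappa}I_2(1)$, while (2.2) gives $\bar I(ze^{-l})\le Ke^{\alpha l}$. □

The splitting (5.5) in the next proof is adapted from Lemma 3.6 of Kramkov and Weston (2016). We apply it at the first passage times of $Y$ and then integrate over the levels.

MARTINGALE THEOREM 5.3. *If (5.3) holds and $\Theta<\kappa^*$, then $Z_{\nu_y}$ is a martingale for every $y>0$.*

PROOF. Fix $\kappa\in(\Theta,\kappa^*)$, so that the integral in (5.2) diverges. Suppose that $\delta=1-EZ_\nu(T)>0$.

For $z>y\vee1$, let $B_z=\{\max Y\ge z\}$. Let $\tau$ be the first time at which $Y=z$, with $\tau=T$ off $B_z$. The local martingale $Z_\nu(\cdot\wedge\tau)$ is bounded by $ze^{RT}/y$, so
$$1=EZ_\nu(\tau)\le\frac{ze^{RT}}yP(B_z)+1-\delta.$$
With $\delta_1=\delta ye^{-RT}$, we therefore have
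$$zP(B_z)\ge\delta_1.\tag{5.4}$$
On the other hand, $q(z)=E[1_{B_z}\int Y\,d\mu]$ tends to zero as $z\to\infty$, by dominated convergence.

Let $\varepsilon\in(0,1)$ and $h(t)=H(t)/H(\tau)$. On $B_z$, for $t\ge\tau$, we have $c=I(t,Y)$ and $h\ge e^{-D_\tau}$. Hence
$$Yc\le\tfrac12zhc+\bar I(\varepsilon z)\,Y+\varepsilon z\,\bar I\big(\tfrac12ze^{-D_\tau}\big).\tag{5.5}$$
The three terms cover the cases $Y\le zh/2$, $Y\ge\varepsilon z$ and $zh/2<Y<\varepsilon z$, respectively.

Integrate (5.5) over $[\tau,T]\times B_z$. By Corollary 4.2, the left side becomes the finite number $zE[X(\tau)1_{B_z}]$. By (4.2) with the zero control, the first term on the right contributes at most half of this. Lemmas 5.2 and 2.1 bound the other two terms, and we obtain
$$\tfrac12zE[X(\tau)1_{B_z}]\le G_\kappa(z)\big(K_\varepsilon q(z)+K\varepsilon zP(B_z)\big).$$
Here neither constant depends on $z$, and $K$ does not depend on $\varepsilon$. Divide by $zP(B_z)G_\kappa(z)$ and use (5.4). Letting first $z\to\infty$ and then $\varepsilon\downarrow0$ gives
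$$E[X(\tau)\mid B_z]=o(G_\kappa(z)).\tag{5.6}$$

By Lemma 2.1 we can fix $l$ with $P(D_\tau>l\mid B_z)\le1/4$ for all $z$. Markov's inequality, (4.2) and (5.6) then give, for all large $z$,
$$P(X(T)>G_\kappa(z)\mid B_z)\le\frac14+\frac{e^lE[h(T)X(T)\mid B_z]}{G_\kappa(z)}\le\frac12.$$
Since $Y(T)=U_2'(X(T))$, it follows from (5.4) that, for some $z_0$,
$$P(Y(T)\ge\psi_\kappa(z))\ge\frac{\delta_1}{2z},\qquad z\ge z_0.$$
The quantile function $Y^*(u)=\sup\{v:P(Y(T)\ge v)\ge u\}$ thus satisfies $Y^*(\delta_1/2z)\ge\psi_\kappa(z)$. Consequently
$$EY(T)=\int_0^1Y^*(u)\,du\ge\frac{\delta_1}2\int_{z_0}^\infty\frac{\psi_\kappa(z)}{z^2}\,dz=\infty.$$
This contradicts $EY(T)\le ye^{RT}$. □

The critical value can be estimated from the growth of $U_2'$ along a single sequence.

PROPOSITION 5.4. *We have $\kappa^*\ge2/L$, where*
$$L=\liminf_{z\to\infty}\frac{-\log I_2(z)}{\log z\,\log\log z}\in[0,\infty].$$
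*In particular, $\kappa^*=\infty$ if $U_2'(x_n)\ge x_n^{-a}$ for some $a>0$ and some sequence $x_n\downarrow0$. This is the case whenever (1.1) holds or $U_2(0)=-\infty$.*

PROOF. We use F. Riesz's rising sun argument. Assume $L<L_1<L_2<2/\kappa$. The function $g(s)=-\log I_2(e^s)$ is continuous and increasing, and $g(s)\ge\alpha s-K$ for $s\le0$. There are arbitrarily large $S$ with $g(S)\le L_1S\log S$. For such $S$, put $A=L_2\log S\ge\alpha$ and
$$n(t)=\inf_{u\le t}\{g(u)-Au\}.$$
Then $n(0)\ge-K$ and $n(S)\le-(L_2-L_1)S\log S$.

On $[0,S]$, the function $n$ is Lipschitz with constant $A$. It is locally constant off the closed set $\Lambda=\{t\in[0,S]:n(t)=g(t)-At\}$. The Lebesgue measure of $\Lambda$ therefore satisfies
$$|\Lambda|\ge(1-L_1/L_2)S-K/A.$$

For $t\in\Lambda$ and $l\ge0$,
$$g(t+\kappa A/2-l)\ge g(t)-A(l-\kappa A/2)^+\ge g(t)-l^2/2\kappa.$$
Thus $G_\kappa(e^{t+\kappa A/2})\le I_2(e^t)$, that is, $\psi_\kappa(e^{t+\kappa A/2})\ge e^t$. The integral in (5.2) equals $\int_0^\infty\psi_\kappa(e^s)e^{-s}ds$, so it is at least $|\Lambda|S^{-\kappa L_2/2}$. This tends to infinity with $S$, which proves $\kappa^*\ge2/L$.

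If $U_2'(x_n)\ge x_n^{-a}$, then $I_2(z_n)\ge z_n^{-1/a}$ for $z_n=x_n^{-a}$, so $L=0$. The first inequality in (1.1), with $x'=1$, supplies such a sequence for any smaller exponent. If no such sequence exists, then $U_2'(x)\le x^{-1/2}$ near zero, and $U_2(0)$ is finite. □

EXAMPLE 5.5. Every finite value of $\kappa^*$ occurs as well.

Suppose $g(s)=Ls\log s$ for large $s$, with $0<L<\infty$, and write $\psi_\kappa(e^s)=e^{s-v}$. Taking $l=\kappa L\log s$ in the definition of $G_\kappa$ gives
$$vL(1+\log s)\ge g(s)-g(s-v)\ge(1-o(1))\tfrac12\kappa L^2\log^2s.$$
Hence $e^{-v}\le s^{-\kappa L/2+o(1)}$, and the integral in (5.2) converges for $\kappa>2/L$. Thus $\kappa^*=2/L$.

Suppose instead that $U_2'(x)=\log(1/x)$ near zero. Since $G_\kappa(z)\ge I_2(1)e^{-\log^2z/2\kappa}$, we have $\psi_\kappa(z)=O(\log^2z)$, and $\kappa^*=0$. Such a utility can satisfy all the hypotheses of Theorem 5.5 of [XS].

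**5.3. The principal result.** We collect the preceding theorems in a form parallel to Corollary 5.6 of [XS].

COROLLARY 5.6. *Assume (5.1) for some $\kappa>\Theta$. Let $x>0$ and $y=V'(x)$. The dual problem has a unique solution $\nu\in\tilde A$, and $V(x)=\tilde V(y)+xy$. An optimal pair and its wealth are given by*
$$C(t)=I_1(t,yH_\nu(t)),\qquad X(T)=I_2(yH_\nu(T)),$$
$$X(t)=\frac1{H_\nu(t)}E\Big[\int_{[t,T]}H_\nu c\,d\mu\,\Big|\,\mathcal F(t)\Big],\qquad\pi=(\sigma^T)^{-1}\Big(X\lambda_\nu+\frac\varphi{H_\nu}\Big),$$
*where $E[\int H_\nu c\,d\mu\mid\mathcal F(t)]=x+\int_0^t\varphi^Tdw$. Moreover, $\pi^T\nu=0$. If also (5.3) holds and $\Theta<\kappa^*$, then $Z_\nu(T)\,dP$ is a probability measure in $\mathcal M$.*

PROOF. Combine Theorems 4.3, 5.1 and 5.3 with Corollary 4.2. The formula for $\pi$ follows from (4.1). By Girsanov's theorem, the $i$th discounted stock has mean rate of return $-\nu_i\le0$ under the new measure. □

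## 6. Sharpness of the conditions.

In this section we prescribe the optimal processes first and fit a market to them afterwards, as in the counterexamples of Kramkov and Schachermayer (1999) and Kramkov and Weston (2016). Wealth and the dual variable move alternately, in the manner of the zigzag martingales of Burkholder (1984).

**6.1. A construction.** Take $d=1$, $\sigma\equiv1$ and $b=r+\theta$. We construct $r,\theta,\pi,\nu$ as functionals of $w$ so that
$$dX=(rX-I_1(t,Y))\,dt+\pi\,d\tilde w,\qquad dY=-Y\big(r\,dt+(\theta+\nu)\,dw\big),$$
with $X\ge0$, $\pi\ge0$ and $\nu\ge0$. Put $N=XY+\int_0^\cdot YI_1(t,Y)\,dt$. If
$$X(T)=I_2(Y(T)),\qquad EN(T)=N(0),\tag{6.1}$$
then (4.4) holds with $x=X(0)$ and $y=Y(0)$, and Corollary 4.2 applies.

We shall use an elementary fact. A square-integrable, nondecreasing function of $\int g\,dw$, with $g\ge0$ deterministic, has a nonnegative integrand in its martingale representation. Indeed, that integrand is $g$ times the derivative of a Gaussian convolution of the function.

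There are three kinds of move on an interval $[s,s']$. Each is described conditionally on $\mathcal F(s)$, starting from $(X(s),Y(s))=(x,y)$.

*Wealth move.* Let $r=\theta=\nu=0$, so that $Y$ is constant. Put $\bar x=x-\int_s^{s'}I_1(t,y)dt$, and choose two positive values on opposite sides of $\bar x$. Let $X(s')$ be a nondecreasing function of $w(s')-w(s)$ which takes these values and has mean $\bar x$. Replicating it gives $\pi\ge0$ and $X>0$.

*Dual move.* Let $r=\theta=\pi=0$, and choose two positive values on opposite sides of $y$. Let $Y(s')$ be a nonincreasing function of $w(s')-w(s)$ which takes these values and has mean $y$. Set $Y(t)=E[Y(s')\mid\mathcal F(t)]$, so that $\nu\ge0$. Wealth changes only through consumption, which we shall keep below $x$.

*Market move.* Let $\nu=0$, let $r$ be a constant $\rho$, and let $\theta\ge0$ be bounded and deterministic. Then $Y=yh$, where $h(t)=H(t)/H(s)$. Under $\tilde P$, $\log h(t)$ is normal with variance $v=\int_s^t\theta^2du$ and mean $v/2-(t-s)\rho$. Let $f$ be nonincreasing, with $0\le f(z)\le K(1+z^{-\alpha})$. If
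$$x=\tilde E\Big[\int_s^{s'}e^{-(t-s)\rho}I_1(t,yh(t))\,dt+e^{-(s'-s)\rho}f(yh(s'))\Big],\tag{6.2}$$
then the consumption and the terminal value $X(s')=f(Y(s'))$ can be replicated with $X\ge0$. Applying the elementary fact under $\tilde P$ to each payment date shows that $\pi\ge0$.

In each move, $E[N(s')\mid\mathcal F(s)]=N(s)$, and $\pi,\nu$ are a.s. square integrable.

A market move with $s'=T$ and $f=I_2$ is called *final*, and the right side of (6.2) is then denoted by $\chi(s,y;\rho,\theta)$. A state $(x,y)$ is *bracketed* at time $s$ by two pairs of coefficients if
$$\chi(s,y;\rho_1,\theta_1)\le x\le\chi(s,y;\rho_2,\theta_2).$$
By (2.2) and dominated convergence, $\chi$ is continuous along the segment joining the two pairs. The first point of the segment at which $\chi=x$ is a Borel function of the state. A final move can therefore be made from every bracketed state.

Now let $x_k,x_k',y_k,y_k'$, $k\ge0$, be positive numbers. Assume that $x_k$ lies strictly between $x_k'$ and $x_{k+1}$, that $|x_k'-x_k|\ge x_k/2$, and that $y_k$ lies strictly between $y_k'$ and $y_{k+1}$. Put
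$$p_k=\frac{x_k'-x_k}{x_k'-x_{k+1}},\qquad q_k=\frac{y_k'-y_k}{y_k'-y_{k+1}},\qquad P_k=\prod_{j<k}p_jq_j,$$
and $\Delta_k=x_k\wedge|x_{k+1}-x_k|$. Let $0=t_0<t_1<\cdots<T$ satisfy
$$\int_{t_k}^{t_{k+1}}I_1(t,y_k'\wedge y_{k+1})\,dt\le2^{-k-6}(\Delta_k\wedge\Delta_{k+1}).\tag{6.3}$$
This condition does not involve $x_k'$. By (2.2), it can be met within any initial time interval.

The *staircase* starts at $(x_0,y_0)$, and its $k$th step occupies $[t_k,t_{k+1}]$. On the first half of this interval, make a wealth move to $x_{k+1}$ or $x_k'$, and exit in the latter case. On the second half, make a dual move to $y_{k+1}$ or $y_k'$, and again exit in the latter case. Let $\zeta$ be the exit time.

LEMMA 6.1. *The staircase is well defined, and its exit states have the form*
$$(x_k',y_k)\qquad\text{or}\qquad(x,y_k')\ \text{ with }\ x_{k+1}/2\le x\le x_{k+1}.$$
*We have $P_k/2\le P(\zeta>t_k)\le2P_k$. Given $\zeta>t_k$, exit at $(x_k',y_k)$ has probability at least $(1-p_k)/2$. If $(1+x_ky_k)P_k\to0$, then exit occurs after finitely many steps a.s., and $EN(\zeta)=x_0y_0$.*

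PROOF. By (6.3), a dual move in step $k$ consumes at most $x_{k+1}/2$. Also, the mean $\bar x$ in the $k$th wealth move satisfies
$$0\le x_k-\bar x\le2^{-k-4}\Delta_k.$$
Thus $\bar x$ lies strictly between $x_k'$ and $x_{k+1}$, and the exit probability $(\bar x-x_{k+1})/(x_k'-x_{k+1})$ is at least $(1-p_k)/2$. The probability of continuing is $p_k$ times a factor within $2^{-k-3}$ of 1. Products of these factors lie in $[1/2,2]$. The dual move continues with probability exactly $q_k$. This proves the bounds on $P(\zeta>t_k)$.

Finally,
$$x_0y_0=EN(\zeta\wedge t_k)=E[X(\zeta)Y(\zeta);\zeta\le t_k]+E\int_0^{\zeta\wedge t_k}YI_1(t,Y)\,dt+E[X(t_k)Y(t_k);\zeta>t_k].$$
The last term is at most $2x_ky_kP_k$. Apply monotone convergence to the other two. □

Under the last hypothesis of the lemma, (6.1) holds if every exit is followed by a bounded number of moves, the last of which is final.

**6.2. Failure of the martingale property.** Let $\Phi$ denote the standard normal distribution function.

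THEOREM 6.2. *Let $U_1,U_2$ satisfy (5.3), and let $\Theta>\kappa^*$. There are a one-stock market, with $r=0$ and $\int_0^T\theta^2dt\le\Theta$, and a number $y>0$ such that $Z_{\nu_y}$ is not a martingale.*

PROOF. Choose $\kappa^*<\kappa<\kappa'<\Theta$, and put $m_1=m(T+1)$. For a large $y_0$, define
$$y_k=y_0e^k,\qquad\varepsilon_k=\psi_\kappa(y_k)/y_k,\qquad x_k=2m_1G_\kappa(y_k),$$
$$x_k'=x_k/\varepsilon_k,\qquad y_k'=m\psi_\kappa(y_{k+1})=me\,\varepsilon_{k+1}y_k.$$
Since $\psi_\kappa$ increases,
$$\sum_k\varepsilon_k\le2\int_{y_0}^\infty\psi_\kappa(z)z^{-2}dz,$$
and the right side tends to zero as $y_0\to\infty$. For large $y_0$, the sequences therefore meet the requirements of the staircase, and $y_k'\ge m$. Run the staircase within $[0,T/2]$.

We show that its exit states are bracketed. For $y\ge y_k'$, (5.3) gives
$$\chi(s,y;0,0)\le m_1I_2(y_k'/m)=x_{k+1}/2.$$
For the other bound, let $\theta^*=\sqrt{2\Theta/T}\,1_{[T/2,T]}$, and let $l$ attain the maximum defining $G_\kappa(y_k)$. Then $I_2(y_ke^{-l})\ge G_\kappa(y_k)=I_2(\varepsilon_ky_k)$, so $l\ge\log(1/\varepsilon_k)$. For $s\le T/2$ and $y\le y_k$,
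$$\chi(s,y;0,\theta^*)\ge I_2(y_ke^{-l})\,\Phi\Big(-\frac{l+\Theta/2}{\sqrt\Theta}\Big)\ge K^{-1}\exp\Big(\frac{l^2}{2\kappa}-\frac{l^2}{2\kappa'}\Big)G_\kappa(y_k),$$
where $K$ depends only on $\kappa'$ and $\Theta$. If $y_0$ is large, the right side exceeds $x_k'$ for every $k$. The rectangle $[x_{k+1}/2,x_k']\times[y_k',y_k]$ is thus bracketed, and it contains the exit states of step $k$. Follow each exit by a final move.

We have $1-\varepsilon_k\le p_k\le1$ and $1-me\,\varepsilon_{k+1}\le eq_k\le1$. Hence $K^{-1}e^{-k}\le P_k\le e^{-k}$. Because $x_k\to0$, Lemma 6.1 gives (6.1), so $Y=y_0Z_{\nu_{y_0}}$. Moreover,
$$y_kP(\max Y\ge y_k)\ge y_kP_k/2\ge y_0/2K.$$
If $Y$ were a martingale, the left side would be at most $E[Y(T);\max Y\ge y_k]$, which tends to zero. □

Consequently, for utilities satisfying (5.3), $Z_{\nu_y}$ is a martingale for every $y$ in every market with bounded coefficients if and only if $\kappa^*=\infty$.

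**6.3. Failure of dual existence.** If $\nu\in\tilde A$, then
$$\sup_{t\le T}E|\log H_\nu(t)|<\infty.\tag{6.4}$$
By Corollary 4.2, it suffices to construct processes which satisfy (6.1) and violate (6.4).

THEOREM 6.3. *Let $0<\kappa<\Theta$ and $T=1$. There are a smooth utility $U$ with $U(0)=0$ and a one-stock market, with $|r|\le100$ and $\int_0^1\theta^2dt\le\Theta$, with the following property. For $U_1(t,\cdot)=U_2=U$, condition (5.1) holds with this $\kappa$, but for some $y>0$ the dual problem has no solution.*

PROOF. *The utility.* Take $a_0$ large, and define
$$a_{n+1}=\exp\sqrt{a_n},\qquad z_{n+1}=2\exp(-\phi_\kappa(a_n)).$$
Choose a smooth $I$ with $I'<0$, with $I(y)=y^{-2}$ for $y\ge1$, and with
$$I(z_n/2)=a_n,\qquad I(z_{n+1})=2a_n,\qquad n\ge1.$$
Since $2a_n\le1/z_n$, we have $I(y)\le1/y$ for $y\le z_1$. Thus $U(x)=\int_0^xI^{-1}(\xi)d\xi$ is a utility function. For $a_n\le x\le a_{n+1}$,
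$$-\log U'(x)\le\phi_\kappa(a_n)\le\phi_\kappa(x),$$
which is (5.1).

*Brackets.* Put $R=100$ and $M=e^R$, so that $1/R+e^{-R/4}\le1/64$. For $s\le3/4$, formula (6.2) gives
$$\begin{aligned}\chi(s,y;R,0)&\le a_n/32&&\text{if }y\ge Mz_{n+1},\\\chi(s,y;0,0)&\le4a_n&&\text{if }y\ge z_{n+1},\\\chi\big(s,y;\tfrac{\log8}{1-s},0\big)&\ge a_n/8&&\text{if }y\le4z_n,\\\chi(s,y;-R,0)&\ge64a_n&&\text{if }y\le z_n/2M.\end{aligned}\tag{6.5}$$

*The staircase.* Define $l_n$ by $\Phi(-(l_n+\Theta/2)/\sqrt\Theta)=1/a_{n+1}$, and put $u_n=2z_{n+1}e^{l_n}$. Then
$$l_n\sim\sqrt{2\Theta\log a_{n+1}}=\sqrt{2\Theta}\,a_n^{1/4}.$$
In particular, $Mz_{n+1}\le u_n\le z_n/8M$ for large $n$. Starting from a large $n$, let $(x_k,y_k)$ run through the points
$$(a_n/8,\,2u_n),\quad(10a_n,\,u_n),\quad(20a_n,\,z_{n+1}),\quad(a_{n+1}/8,\,2u_{n+1}),\ \ldots$$
Take $y_k'=2y_k$, and choose the times in $[0,1/4]$. Take $x_k'=x_k/2$, except at the points $(10a_n,u_n)$. There we take $x_k'=F_n$, a number defined next, and call the exit *special*. Every other exit state is bracketed by (6.5) and is followed by a final move.

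*The special exits.* After the $n$th special exit, make a market move until time $1/2$, with $\rho=0$, $\theta=2\sqrt\Theta\,1_{[1/4,1/2]}$ and the nonincreasing function
$$f_n(y)=\begin{cases}a_{n+1}/8,&Mz_{n+2}<y\le2z_{n+1},\\\frac32I(y),&\text{otherwise.}\end{cases}$$
Let $F_n$ be the cost (6.2) of this move from $y=u_n$. Both $I(y)$ and $\frac23f_n(y)$ are at most
$$2a_n+2a_{n+1}1_{\{y\le2z_{n+1}\}}+z_{n+2}\,y^{-2}.$$
The function $\Phi(-(l_n+v/2)/\sqrt v)$ increases in $v\in(0,2l_n]$. Hence $\tilde P(u_nh(t)\le2z_{n+1})\le1/a_{n+1}$ throughout the move. Also $\tilde Eh(t)^{-2}\le e^\Theta$, and $z_{n+2}/u_n^2\to0$. For large $n$ we obtain
$$0<F_n\le2(2a_n+3)\le5a_n,$$
as the staircase requires.

If $Y(1/2)\notin(Mz_{n+2},2z_{n+1}]$, then $X(1/2)=\chi(1/2,Y(1/2);0,0)$, and we make the corresponding final move. Otherwise, make a dual move on $[1/2,17/32]$ to $Mz_{n+2}$ or $4z_{n+1}$. It reaches the lower value with probability at least $1/2$, and it leaves wealth in $[a_{n+1}/16,a_{n+1}/8]$. The resulting state is bracketed by (6.5), with $n+1$ in place of $n$, and we make a final move.

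*Verification.* We have $x_k/2x_{k+1}\le p_k\le x_k/x_{k+1}$ and $1/2\le q_k\le1$. Thus
$$4^{-k}x_0/x_k\le P_k\le x_0/x_k.$$
Since $x_k\to\infty$ and $y_k\to0$, Lemma 6.1 gives (6.1). It also shows that the $n$th special exit has probability at least $K^{-1}4^{-3n}/a_n$, which exceeds $a_n^{-2}$ for large $n$. Given that exit,
$$P(Y(1/2)\le2z_{n+1})=\tilde E\big[h(1/2)^{-1};\,h(1/2)\le e^{-l_n}\big]\ge e^{l_n}/a_{n+1}.$$
Therefore, for all large $n$,
$$E\log^-Y(17/32)\ge\frac{e^{l_n}}{2a_n^2a_{n+1}}\log\frac1{Mz_{n+2}}\ge\frac1{4a_n^2}\exp\big(l_n-\sqrt{2\kappa}\,a_n^{1/4}\big).$$
The right side tends to infinity because $\kappa<\Theta$. Hence (6.4) fails. □

THEOREM 6.4. *Let $U_2\equiv0$ and $T=1$. There is a consumption utility, smooth in $x>0$, with*
$$0\le U_1(t,x)\le2\sqrt x,\qquad-\frac{xU_1''(t,x)}{U_1'(t,x)}\le\frac12,$$
*and there is a one-stock market, with $r=0$ and $0\le\theta\le1$, in which the dual problem has no solution for some $y>0$.*

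PROOF. Put $t_k=1-2^{-k}$ and $y_k=\exp(-8^k)$. For an increasing sequence $A_k\ge2$, to be chosen below, define
$$I_1(t,y)=\frac1{y^2+(2y/y_{k+1})^{A_k}},\qquad t_k\le t<t_{k+1},$$
and $I_1(1,y)=y^{-2}$. Let $U_1(t,x)$ be the integral over $[0,x]$ of the inverse of $I_1(t,\cdot)$. The inequalities $I_1\le y^{-2}$ and $-y\,\partial_yI_1\ge2I_1$ give the stated bounds on $U_1$.

On $[t_k,t_{k+1})$, we have $I_1\ge1/2$ for $y\le y_{k+1}/2$, and $I_1\le2^{-A_k}$ for $y\ge y_{k+1}$. Hence, for $s\in[t_k,t_{k+1}]$ and $y\in[y_k,2y_k]$,
$$\chi(s,y;0,0)\le2^{-A_k},\qquad\chi(s,y;0,1)\ge\frac12\int_{t_{k+2}}^{t_{k+3}}\tilde P\big(2y_kh(t)\le y_{k+3}/2\big)\,dt\ge\gamma_k,$$
where $\gamma_k>0$ depends neither on $s$ nor on the exponents $A_j$.

Choose $x_k>0$ with $2x_k\le\gamma_k$ and $x_{k+1}\le x_k/2$. Then choose the exponents so that $2^{-A_k}\le2^{-k-7}x_{k+1}$. With $x_k'=2x_k$ and $y_k'=2y_k$, condition (6.3) holds and every exit state is bracketed. Follow each exit by a final move.

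Both $p_k$ and $q_k$ lie in $[1/2,2/3]$, so Lemma 6.1 gives (6.1). Finally,
$$E\log^-Y(t_k)\ge\tfrac12\,4^{-k}\,8^k\to\infty,$$
and (6.4) fails. □

REMARK 6.5. The results extend to incomplete Brownian markets. Suppose each $\pi_i$ is confined to one of $[0,\infty)$, $\mathbb R$ and $\{0\}$, and let $\nu_i$ range over $[0,\infty)$, $\{0\}$ and $\mathbb R$, respectively. Pulido's theorem applies to the traded stocks, where $\mathcal M$ now requires the unconstrained ones to be local martingales after discounting. In (4.5), take $p_i=\hat p_i-\operatorname{sgn}\nu_i$ for an unconstrained stock and $p_i=0$ for a nontraded one. The other arguments of Sections 3–5 are unchanged. The examples carry over to one unconstrained and one nontraded stock if the second Brownian motion drives the dual moves.
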